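# Learning Near-Optimal Policies in Stochastic Games from Õ(n²m) Exploits

Claude

*Autonomous unpublished manuscript*

## Abstract

An opponent in a zero-sum stochastic game can keep actions hidden and bring them out one by one, each time refuting the agent's current policy. We determine, up to logarithmic factors at high accuracy, how long this can go on when the opponent has arbitrarily many actions.

In each round the agent commits to a stationary policy, the opponent answers with one, and the agent receives approximate state and action values of the pair. With $n$ states and $m$ agent actions, the agent can ensure that one of the first $\tilde O(n^2m)$ rounds gives it the value of the game, up to $\epsilon$, from every state. The hidden factors are polylogarithmic in $n$, in $1/\epsilon$, and in a known bound $H$ on the span of the optimal relative values. For a discount rate $\alpha<1$ one can always take $H=1/(1-\alpha)$. Undiscounted games are covered when such a bound exists.

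For $\alpha\ge1/2$ and $\epsilon$ below an inverse polynomial in $n$ and $m$, we show that $\Omega(n^2m\log(1/\epsilon)/\log n)$ rounds are necessary. The upper bound extends to common-payoff games with a best-responding partner. Our bounds count rounds, not computation.

## 1 Introduction

Pivazyan and Shoham [2002] separate the time needed to find a good policy from the time needed to collect its rewards. In zero-sum games they meet a further obstacle: the opponent decides which of its actions the agent gets to see. Their answer is to play optimally in the subgame seen so far. The opponent can then surprise the agent only finitely often, because it eventually runs out of actions.

That argument says nothing when the opponent's actions are exponentially many or form a continuum, as with an attacker choosing routes or an adversary perturbing the dynamics. We show that the number of surprises is limited by the size of the *agent's* side of the game.

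Call an opponent policy an *exploit* if it holds the agent's current policy more than $\epsilon$ below the value of the game from some state. Suppose that the agent receives an evaluation of each pair of policies played and knows the span bound $H$. Write $\Lambda=\ln(4(H+1)/\epsilon)$. We prove three results.

- The agent can limit every opponent to $O(\min\{n^2m\Lambda^2\log^2n,\ n^2m^2\Lambda\})$ consecutive exploits (Theorem 3.6).
- For $\alpha\ge1/2$ and $\epsilon\le(100mn^4)^{-2}$, an opponent can force $\Omega(n^2m\log(1/\epsilon)/\log n)$ consecutive exploits in expectation. This holds with $H=2$, even if the agent knows the value at the start state and sees the whole MDP induced by each exploit (Theorem 4.2).
- In common-payoff games, an agent whose partner best responds reaches an $\epsilon$-optimal joint policy in $O(n^2m\Lambda\log^2n)$ rounds (Theorem 5.1).

For fixed $m$ and $H$, the first two bounds differ only by a factor of $\log n$.

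The difficulty is that the payoff guaranteed by a stationary policy is not concave in that policy. In a game tree, the sequence form removes this problem [Koller, Megiddo & von Stengel 1994], and cutting planes need about $nm\log(1/\epsilon)$ fully revealed exploits. Unfolding a stochastic game into a tree, however, makes it exponentially large or infinite. Our results show that the real cost of letting histories merge is one more factor of $n$, up to logarithms.

Section 2 fixes the setting. Section 3 gives the algorithm, Section 4 the lower bound, and Section 5 the common-payoff result.

## 2 Background

### 2.1 Stochastic Games

**Definition 2.1** A Stochastic Game (SG) is a tuple $(S,A,B,p,r)$, where

- $S$ is a set of $n\ge2$ states.
- $A$ is a set of $m\ge2$ agent actions, and $\Delta$ is the simplex of mixed actions.
- $B(s)$ is an arbitrary nonempty set of opponent actions at state $s$.
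- $p(s,a,b)$ is a distribution over next states.
- $r(s,a,b)\in[0,1]$ is the agent's reward.

Policies are stationary, with $\pi(s)\in\Delta$ and $\phi(s)\in B(s)$. Mixed actions of the opponent can be included in $B(s)$. A state-rectangular robust MDP [Wiesemann, Kuhn & Rustem 2013] is the case in which $B(s)$ is the uncertainty set.

For $0\le\alpha<1$, the value $V^{\pi,\phi}(s)$ is $(1-\alpha)$ times the expected discounted reward from $s$. For $\alpha=1$ it is the long-run average reward. For $v\in\mathbb R^S$ put
$$Q_v(s,a,b)=r(s,a,b)+\alpha\,p(s,a,b)\cdot v .$$
All functions of $a$ are extended linearly to $\Delta$.

**Lemma 2.1 (Comparison)** *Let $u\in\mathbb R^S$ and $g\in\mathbb R$. If $Q_u(s,\pi(s),\phi(s))\ge u(s)+g$ for all $s$, then $V^{\pi,\phi}\ge(1-\alpha)u+g$. The same holds with both inequalities reversed.*

**Proof:** The expected reward at time $t$ is at least $g+Eu(s_t)-\alpha Eu(s_{t+1})$. Multiply by $(1-\alpha)\alpha^t$ and sum, or average over $t$ if $\alpha=1$. ■

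**Definition 2.2** A zero-sum SG has *span at most $H$* if there are $h\in[0,H]^S$ and $g^*\in\mathbb R$ with
$$h(s)+g^*=\max_{x\in\Delta}\ \inf_{b\in B(s)}Q_h(s,x,b)\qquad\text{for all }s. \tag{1}$$
We write $\pi^*(s)$ for a maximizer and put $V^*=(1-\alpha)h+g^*$.

By Lemma 2.1, $\pi^*$ guarantees $V^*$ and no policy guarantees more. For $\alpha<1$, the contraction argument of [Shapley 1953] shows that every SG has span at most $1/(1-\alpha)$. For $\alpha=1$, equation (1) is an assumption. It holds for some $H$ in every finite irreducible game [Filar & Vrieze 1997].

### 2.2 Exploits and Reports

The agent knows $S$, $A$, $\alpha$, a span bound $H\ge1$ and an accuracy $\epsilon\in(0,1]$. It knows nothing about $B$, $p$ or $r$. In each *round* it announces a policy $\pi$, the opponent chooses any $\phi$, and the agent receives a report.

**Definition 2.3** A *report* on $(\pi,\phi)$ consists of $u\in\mathbb R^S$, $g\in\mathbb R$ and $Q\in\mathbb R^{S\times A}$ such that, for all $s$ and $a$,
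$$|Q(s,a)-Q_u(s,a,\phi(s))|\le\epsilon/8,\qquad Q(s,\pi(s))=u(s)+g .$$
The *reported value* is $\hat V=(1-\alpha)u+g$.

Lemma 2.1 gives $|\hat V-V^{\pi,\phi}|\le\epsilon/8$ in every state.

For $\alpha<1$, the usual state and action values of $\pi$ against $\phi$ form a report with $g=0$. So do the values in an estimated MDP whose rewards are accurate to $\epsilon/16$ and whose transitions are accurate to $(1-\alpha)\epsilon/16$ in $\ell_1$. For $\alpha=1$, the gain and relative values of a unichain pair form a report. Producing a report is thus a single-player problem whose size does not involve $B$.

**Definition 2.4** A round is an *exploit* if $V^{\pi,\phi}(s)<V^*(s)-\epsilon$ for some state $s$.

The agent is not told whether a round is an exploit. Throughout, we put
$$\delta=\frac{\epsilon}{4(H+1)},\qquad\Lambda=\ln\frac1\delta,\qquad L=\lceil\log_2n\rceil .$$

## 3 Learning in Zero-Sum Stochastic Games

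The argument has three steps. We first blame each exploit on a single state. We then divide the possible values of $h$ among the states, so that blaming any state is informative. Finally, we maintain this division while disturbing few states.

**Definition 3.1** For $w\in\mathbb R^S$, the *cell* of state $s$ is
$$P_s(w)=\{v\in\mathbb R^S:\ v(s)-w(s)\ge v(s')-w(s')\text{ for all }s'\}.$$
Given a report, the *blamed state* is a maximizer of $w-u$.

Cells are one-sided versions of the pyramids that Chen, Li and Yannakakis [2024] use to locate fixed points. We also take from them the idea of choosing $w$ to balance the cells.

Let $\Gamma=h+[0,\epsilon/4]^S$. This cube occupies a fraction $\delta^n$ of $C_0=[0,H+1]^S$.

**Lemma 3.1 (Blame I)** *Suppose that $\hat V(s_0)<V^*(s_0)-7\epsilon/8$ for some $s_0$, as happens in every exploit. Let $s$ be the blamed state, and suppose that $P_s(w)$ meets $\Gamma$. Then for all $x\in\Delta$ and $b\in B(s)$,*
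$$Q_h(s,x,b)\ge h(s)+g^*-\epsilon/4\quad\Longrightarrow\quad Q_u(s,x,b)>u(s)+g+3\epsilon/8 .$$

**Proof:** Let $D=\max_{s'}(h(s')-u(s'))$. The assumption at $s_0$ gives
$$(1-\alpha)D+g^*-g>7\epsilon/8 .$$
Take $v\in\Gamma\cap P_s(w)$. Both $v-w$ and $w-u$ are maximized at $s$, and hence so is their sum $v-u$. It follows that $h(s)-u(s)\ge D-\epsilon/4$. Since $u\ge h-D$ in every state,
$$\begin{aligned}Q_u(s,x,b)&\ge Q_h(s,x,b)-\alpha D\\&\ge u(s)+(1-\alpha)D+g^*-\epsilon/2\\&>u(s)+g+3\epsilon/8 .\qquad■\end{aligned}$$

Let $X_s=(1-\delta)\pi^*(s)+\delta\Delta$. This set occupies a fraction $\delta^{m-1}$ of $\Delta$.

**Corollary 3.2 (Blame II)** *If an exploit is blamed on $s$ and $P_s(w)$ meets $\Gamma$, then $Q(s,x)>Q(s,\pi(s))$ for every $x\in X_s$.*

**Proof:** The values of $Q_h$ lie in $[0,H+1]$. By (1), every $x\in X_s$ therefore satisfies the premise of Lemma 3.1 with $b=\phi(s)$. Now apply Definition 2.3. ■

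So the blamed state receives a valid cutting plane, provided that its cell meets $\Gamma$. We want every cell to hold a good share of the remaining candidates for $h$.

Let $\mu$ be a measure on $\mathbb R^S$ with a density, bounded support and finite total mass $M>0$. The *load* of $s$ is $\lambda_s(w)=\mu(P_s(w))$. Cells overlap only in null sets, so the loads are continuous in $w$ and sum to $M$. Lowering $w(s)$ enlarges the cell of $s$ and shrinks all other cells.

**Lemma 3.3 (Balance)**

*(a) There is a $w$ at which all loads equal $M/n$.*

*(b) For every $w$ and $0<\theta\le M/n$, there is a coordinatewise greatest vector $w^\theta\le w$ at which all loads are at least $\theta$. If $w^\theta(s)<w(s)$, then $\lambda_s(w^\theta)=\theta$.*

**Proof:** Part (a) is a standard transport argument (compare [Aurenhammer, Hoffmann & Aronov 1998]). Consider
$$F(w)=\int\max_s\,(v(s)-w(s))\,d\mu(v)+\frac Mn\sum_sw(s).$$
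This function is unchanged by adding a constant to $w$, and it tends to infinity as $\|w\|\to\infty$ within the hyperplane $\sum_sw(s)=0$. It therefore has a minimizer. There its partial derivatives $M/n-\lambda_s(w)$ vanish.

For (b), consider the vectors below $w$ whose loads are all at least $\theta$. This set is closed, and it contains a translate of the vector from (a). It is also closed under coordinatewise maximum. Indeed, the cell of $s$ at the maximum contains its cell at whichever vector has the larger $s$-coordinate. Hence the set has a greatest element. If a lowered state had load above $\theta$, we could raise its coordinate slightly and stay in the set. ■

Restoring exact balance after every change could move all $n$ coordinates and discard the progress made in every state. The next lemma charges each moved coordinate to a drop in the potential
$$\Phi(w)=\sum_s(1-\lambda_s(w))^2 .$$
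Its graded thresholds are adapted from the sparse tables of [Itai, Konheim & Rodeh 1981].

**Lemma 3.4 (Repair)** *Suppose that $M\ge n/2$ and that some state has load $0$ at $w$. Then there is a $w'\le w$ at which all loads are at least $1/4$ and*
$$|\{s:w'(s)<w(s)\}|\le32L^2\,(\Phi(w)-\Phi(w')).$$

**Proof:** First consider passing from any vector $z$ to $z^\theta$. Let $\lambda$ and $\lambda'$ be the loads before and after. They have the same sum, so
$$\Phi(z)-\Phi(z^\theta)=\sum_s(\lambda_s-\lambda'_s)^2+2\sum_s(\lambda'_s-\theta)(\lambda_s-\lambda'_s).$$
A lowered state has $\lambda'_s=\theta$. Every other state has $\lambda_s\ge\lambda'_s\ge\theta$. Hence
$$\Phi(z)-\Phi(z^\theta)\ge\sum_s(\lambda_s-\lambda'_s)^2. \tag{2}$$

For $j=0,\dots,L$, put $\theta_j=\frac14+\frac j{4L}$ and $Z_j=\{s:w^{\theta_j}(s)<w(s)\}$. The vectors $w^{\theta_j}$ decrease with $j$, so the sets $Z_j$ increase. The state with load $0$ belongs to $Z_0$. Since $|Z_L|\le n\le2^L$, some $j<L$ satisfies $|Z_{j+1}|\le2|Z_j|$.

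Take $w'=w^{\theta_{j+1}}$, which equals $(w^{\theta_j})^{\theta_{j+1}}$. By (2), the step from $w$ to $w^{\theta_j}$ does not increase $\Phi$. In the step from $w^{\theta_j}$ to $w'$, every state of $Z_j$ goes from load $\theta_j$ to load $\theta_{j+1}$. By (2) again,
$$\Phi(w)-\Phi(w')\ge\frac{|Z_j|}{16L^2}\ge\frac{|Z_{j+1}|}{32L^2}.\qquad■$$

Inside each state we use the center-of-gravity method [Levin 1965]. It rests on the fact that a hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of the volume on each side [Grünbaum 1960].

**Algorithm 3.1** The algorithm keeps a candidate set $C$, initially $C_0$, a vector $w$, and a convex set $K_s\subseteq\Delta$ for each state. To *start a run* at $s$ means to reset $K_s$ to $\Delta$, ending any earlier run there.

1. Begin an *epoch*. Let $\mu$ be volume on $C$, scaled to total mass $n$. This scale stays fixed throughout the epoch. Choose $w$ with all loads equal to $1$, and start a run at every state.
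2. Play the policy in which $\pi(s)$ is the centroid of $K_s$.
3. For the blamed state $s$, replace $K_s$ by $\{x\in K_s:Q(s,x)>Q(s,\pi(s))\}$. If $K_s$ still occupies at least a fraction $\delta^{m-1}$ of $\Delta$, go to step 2.
4. Otherwise the run at $s$ has *failed*. Delete $P_s(w)$ from $C$ and restrict $\mu$ to what remains. If $\mu(C)=0$, stop. If $\mu(C)<n/2$, go to step 1.
5. Replace $w$ by the vector $w'$ of Lemma 3.4. Start a run at every state whose coordinate was lowered, which includes $s$. Go to step 2.

**Lemma 3.5 (Counting)** *Suppose that at most $k$ rounds are blamed on a state during any one of its runs. As long as $\Gamma\subseteq C$, at most $130\,k\,n^2L^2\Lambda$ rounds have been played.*

**Proof:** Every deletion removes mass at least $1/4$, so an epoch has at most $2n$ repairs. The potential is $0$ at the start of an epoch and is never negative. A deletion sets one load to $0$ and leaves the others unchanged, so it raises the potential by at most $1$. By Lemma 3.4, an epoch therefore starts at most $n+32L^2\cdot2n\le65nL^2$ runs.

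Each completed epoch at least halves the volume of $C$. Since $\Gamma\subseteq C$, at most $1+n\Lambda/\ln2\le2n\Lambda$ epochs begin. Every round is blamed on exactly one state and so belongs to exactly one run. ■

For small $m$ a simpler method saves a factor of $\Lambda$. It uses the centerpoint theorem [Rado 1946]: for every probability measure on $\mathbb R^{m-1}$, there is a point such that each closed halfspace containing it has measure at least $1/m$. Basu and Oertel [2017] use centerpoints similarly in mixed-integer optimization.

**Algorithm 3.2** The algorithm keeps a set $E$ of pairs $(v,x)$, initially $C_0\times\Delta^S$, with the uniform distribution. It stops if $E$ becomes null.

1. Choose $w$ so that each event $v\in P_s(w)$ has probability $1/n$.
2. Play the policy in which $\pi(s)$ is a centerpoint of the distribution of $x(s)$ given $v\in P_s(w)$.
3. For the blamed state $s$, delete all pairs with $v\in P_s(w)$ and $Q(s,x(s))\le Q(s,\pi(s))$. Go to step 1.

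Three lines of earlier work are close to these algorithms.

*Solving the revealed subgame.* The bound of [Pivazyan & Shoham 2002] grows with the number of opponent actions. With one state their rule is Kelley's cutting-plane method, which can be exponentially slow in the dimension [Nesterov 2004, Section 3.3.2]. The related double oracle method can need exponentially many iterations in fully observable SGs, under adversarial tie-breaking [Zhang & Sandholm 2024].

*Regret minimization.* The bounds of [Tian et al. 2021] do not depend on the number of opponent actions, and [Liu et al. 2026] improve the regret rate. These methods need only trajectories, which is weaker feedback than ours. Their bounds are polynomial in $1/\epsilon$ and the horizon.

*Fixed-point computation.* Chen, Li and Yannakakis [2024] find approximate fixed points of max-norm contractions with $O(n^2\log(1/\epsilon))$ queries. Explicitly given SGs can now be approximately solved in polynomial time [Asadi et al. 2026], building on the extremal-prices method of OpenAI. These methods ask how the right side of (1) moves every coordinate of a chosen vector. Answering requires minimizing over all opponent actions, including the hidden ones.

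To our knowledge, no earlier bound on exploits in general SGs is polynomial in $n$ and $m$, polylogarithmic in $H/\epsilon$, and independent of $B$.

**Theorem 3.6 (Main)** *Consider any zero-sum SG of span at most $H$, any opponent and any valid reports. If the first $T$ rounds are all exploits, then*
$$T\le390\,n^2mL^2\Lambda^2\ \text{ for Algorithm 3.1},\qquad T\le n^2m^2\Lambda\ \text{ for Algorithm 3.2}.$$
*Neither algorithm stops while all rounds have been exploits.*

**Proof:** Consider Algorithm 3.1. Each cut leaves at most a fraction $1-1/e$ of $K_s$, and it leaves nothing if $Q(s,\cdot)$ is constant. A run therefore contains at most $k=\lceil e(m-1)\Lambda\rceil\le3m\Lambda$ cuts.

By Lemma 3.5, it suffices to show that no deleted cell meets $\Gamma$. During a run at $s$, the coordinate $w(s)$ is constant and the other coordinates only decrease. So $P_s(w)$ only shrinks. If it met $\Gamma$ when the run failed, it met $\Gamma$ throughout the run. Corollary 3.2 would then give $X_s\subseteq K_s$, and the run could not have failed.

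In Algorithm 3.2, each round removes at least a fraction $1/(nm)$ of $E$. By Corollary 3.2, no point of $\Gamma\times\prod_sX_s$ is removed. This set occupies a fraction $\delta^{nm}$ of the initial volume. Hence $(1-1/(nm))^T\ge\delta^{nm}$, which gives $T\le n^2m^2\Lambda$. ■

Let $N$ be the least integer exceeding the smaller of the two bounds, and use the corresponding algorithm. We record an offline and an online consequence.

**Corollary 3.7 (Best Responses)** *Suppose that in every round $V^{\pi,\phi}(s_0)\le\inf_{\phi'}V^{\pi,\phi'}(s_0)+\epsilon$. Among the first $N$ policies, the one with the largest $\hat V(s_0)$ guarantees at least $V^*(s_0)-3\epsilon$.*

**Proof:** Some round is not an exploit. Selecting by reported values loses at most $\epsilon/4$ more, and the opponent's suboptimality accounts for at most another $\epsilon$. ■

**Corollary 3.8 (Arbitrary Play)** *For any fixed $s_0$, the agent can ensure that $V^{\pi,\phi}(s_0)\ge V^*(s_0)-4\epsilon$ in all but $N(1+1/\epsilon)$ rounds of an infinite interaction.*

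**Proof:** Keep a target $\tau\ge V^*(s_0)$, initially $1$. If $\hat V(s_0)\ge\tau-3\epsilon$, the round meets the guarantee, so discard the report and repeat the policy. Otherwise pass the report to the algorithm.

Once $N$ reports have been passed, or the algorithm has stopped, one of the passed rounds was not an exploit. For that round, $V^*(s_0)\le\hat V(s_0)+9\epsilon/8<\tau-\epsilon$. Lower $\tau$ by $\epsilon$ and restart the algorithm. Since $V^*\ge0$, this happens at most $1/\epsilon$ times. ■

The algorithms never refer to $B$. These guarantees therefore also hold with $V^*$ replaced by the value of the subgame of actions that the opponent actually uses, provided that this subgame has span at most $H$. The proviso is automatic when $H=1/(1-\alpha)$.

## 4 A Lower Bound for Zero-Sum Stochastic Games

A policy has fewer than $nm$ parameters, so one might expect about $nm\log(1/\epsilon)$ exploits to suffice. We show that the opponent can make the agent repeat that much work about $n/\log n$ times.

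The game has a set of leaves, each of which is a matrix game. In each phase the agent must find the one leaf at which it can secure a certain level. The next phase removes that leaf and lowers the level slightly, which makes the earlier cutting planes useless.

Let $n\ge6$, $\alpha\in[1/2,1]$ and $\epsilon\le(100mn^4)^{-2}$. Let $\ell=2^d$ be the largest power of two not exceeding $n/3$. Put
$$q=\Big\lfloor\frac\ell{2d}\Big\rfloor,\qquad\sigma=\frac1{4mn},\qquad\gamma=\epsilon n^3,\qquad Y=\Big\lfloor\log_3\frac\sigma{8\gamma}\Big\rfloor,\qquad c_j=\frac34-(j-1)\sigma .$$
Then $\ell/(4d)\le q\le\ell/2$, $\gamma\le\sigma/8$ and $Y\ge\frac12\log_3(1/\epsilon)$. Also $c_j\in[1/2,3/4]$ for $j\le q+1$.

**States.** There is a start state $o$, there are leaves $1,\dots,\ell$, and there is one null leaf. Draw distinct leaves $i_1,\dots,i_q$ uniformly from $\{1,\dots,\ell\}$. A non-null leaf is *live in phase $j$* if it is not among $i_1,\dots,i_{j-1}$.

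Let $T_1$ be a complete binary tree of depth $d$ on the $\ell$ leaves. Its internal nodes are further states. For $j<q$, obtain $T_{j+1}$ from $T_j$ by copying the $d$ nodes on the path to $i_j$ and redirecting the last edge of the copied path to the null leaf. All other nodes are shared, as in the path copying of [Sarnak & Tarjan 1986]. The names of the copies are fixed in advance.

This uses $2\ell+1+(q-1)d\le3\ell\le n$ states. Any remaining states are idle.

**Cuts.** Identify a mixed action $x$ with $(x_1,\dots,x_{m-1})$, and let $I=[0,\sigma]^{m-1}\subseteq\Delta$. For each $j\le q$ and each non-null leaf, independently generate a list of $(m-1)Y$ reward functions, called *cuts*. The list is a randomized resisting oracle in the style of [Nemirovski & Yudin 1983].

Start with the box $I$ and cycle $Y$ times through the coordinates. At coordinate $a$, let $z$ be the midpoint of the current side and draw a fair sign $\zeta$. Append the function
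$$f(x)=c_j-\gamma+\zeta(x_a-z)/4,$$
and replace the side by its outer third in direction $\zeta$.

Each cut is affine and takes values in $[0,1]$ on $\Delta$. A side has length at least $24\gamma$ when it is cut, so its outer third is at distance at least $4\gamma$ from $z$. The cuts of phase $j$ therefore have two properties:

- (i) All cuts in a list are at least $c_j$ on the final box of that list.
- (ii) Every cut is at least $c_j-\gamma-\sigma/4\ge c_{j+1}$ on all of $I$.

**Opponent actions.**

- At $o$, action $j\le q$ gives reward $\alpha^{d+1}(1-c_j)$ and moves to the root of $T_j$.
- At an internal node, the action *descend* gives reward $0$. The agent's first action then leads to the left child and its other actions lead to the right child.
- At a leaf that is live in phase $j\le q+1$, there is an action with constant reward $c_j$. If $j\le q$, each cut in the leaf's list for phase $j$ is also an action.
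- At the null leaf there is an action with reward $0$.
- At every state except $o$, the action *pass* gives reward $1$.

Passing and all actions at leaves lead to $o$. Every state reaches $o$ within $d+2$ steps, so every pair of policies is unichain. Put
$$\beta=\frac{\alpha^{d+1}}{1+\alpha+\dots+\alpha^{d+1}}\ge\frac1{2\ell(d+2)} .$$

**Lemma 4.1 (Value)** *Every game so constructed has span at most $2$, and $V^*(o)=\beta$.*

**Proof:** For a leaf, let $y$ be the value of its matrix game. For an internal node, let $y$ be the larger of the values of its children.

Every leaf of $T_j$ has $y\le c_j$. The leaf $i_j$ has no actions from phases after $j$. By (i) and (ii), any point of its final box for phase $j$ secures $c_j$. Hence the root of $T_j$ has $y=c_j$.

Set $g^*=\beta$ and $h(o)=0$, and set $h=1-\beta$ at idle states. For a state $s$ at height $t$ above the leaves, set
$$h(s)=\alpha^ty(s)-\beta(1+\alpha+\dots+\alpha^t).$$
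Equation (1) holds directly at leaves and idle states. At an internal node, descending to the better child gives $h(s)+\beta\le1$, while passing gives $1$. At $o$, every opponent action gives $\alpha^{d+1}-\beta(\alpha+\dots+\alpha^{d+1})=\beta$. So (1) holds everywhere.

Finally, $h\in[-1,1]^S$. Adding $1$ to $h$ and subtracting $1-\alpha$ from $g^*$ preserves both (1) and $V^*$. ■

**Algorithm 4.1 (Opponent)** The opponent starts in phase $j=1$. Given $\pi$, it proceeds as follows.

1. Let $i$ be the leaf of $T_j$, possibly the null leaf, at which $\pi$ is most likely to arrive. Break ties by a fixed rule.
2. If $i$ is live, inspect the not yet inspected cuts in its list for phase $j$, in order. Select the first with $f(\pi(i))\le c_j-\gamma$.
3. If no such cut remains, $i$ is *exhausted*. If $i\ne i_j$, select the constant $c_{j+1}$. If $i=i_j$, move to phase $j+1$ and return to step 1 with the same $\pi$, or give up if $j=q$.
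4. Play action $j$ at $o$, descend in $T_j$, and give reward $0$ at the null leaf. Play the selected action at $i$ if $i$ is live, and the constant $c_j$ at the other live leaves. Pass everywhere else.

**Theorem 4.2 (Main)** *Let $n\ge6$, $m\ge2$, $\alpha\in[1/2,1]$ and $\epsilon\le(100mn^4)^{-2}$. For every agent, possibly randomized, there are a finite zero-sum SG of span at most $2$ and an opponent for which the expected number of initial consecutive rounds with $V^{\pi,\phi}(o)<V^*(o)-\epsilon$ is*
$$\Omega\!\left(\frac{n^2m\log(1/\epsilon)}{\log n}\right).$$
*This holds even if the agent knows $o$ and $V^*(o)$, and after each round sees all rewards and transition probabilities of the MDP induced by $\phi$.*

**Proof:** Use the random game above and Algorithm 4.1.

*Every round is an exploit at $o$ until the opponent gives up.* Play returns to $o$ every $d+2$ steps, so $V^{\pi,\phi}(o)=\beta(1-c_j+\bar y)$, where $\bar y$ is the expected reward at the leaf. The leaf $i$ is reached with probability at least $1/\ell$ and pays at most $c_j-\gamma$. The other leaves pay at most $c_j$. Hence
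$$V^*(o)-V^{\pi,\phi}(o)\ge\frac{\beta\gamma}\ell\ge\frac{\epsilon n^3}{2\ell^2(d+2)}>\epsilon .$$
If the opponent continues forever with positive probability, we are done. So assume that every phase ends almost surely.

*Each phase exhausts many leaves.* Fix the agent's coins, all signs, and $i_1,\dots,i_{j-1}$. These determine the play before phase $j$, and $i_j$ is still uniform among the $\ell-j+1$ live leaves.

Imagine continuing phase $j$ while answering every exhausted leaf with the constant $c_{j+1}$. The order in which leaves are first exhausted in this imagined process does not depend on $i_j$. The real process agrees with it until $i_j$ is exhausted. So phase $j$ exhausts at least $(\ell-j+2)/2\ge\ell/4$ distinct leaves in expectation. Each of them has had all its $(m-1)Y$ cuts inspected.

*Inspections cost rounds.* When a cut is inspected, its midpoint $z$ is determined by previously inspected signs. Its own sign is independent of the play so far, including the current $\pi$. The cut is therefore selected with conditional probability at least $1/2$, and each selection ends a round. The expected number of exploits is thus at least half the expected number of inspections, and so at least
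$$\frac12\cdot q\cdot\frac\ell4\cdot(m-1)Y\ \ge\ \frac{\ell^2(m-1)Y}{32d}.$$
Since $\ell>n/6$ and $d\le\log_2n$, this has the stated order. Some fixed game achieves at least the average. ■

## 5 Learning in Common-Payoff Stochastic Games

Now let both players receive the reward $r$. We replace (1) by
$$h(s)+g^*=\max_{a\in A,\ b\in B(s)}Q_h(s,a,b),\qquad h\in[0,H]^S, \tag{3}$$
where the maximum is attained at $(a^*_s,b^*_s)$. By Lemma 2.1, $V^*=(1-\alpha)h+g^*$ is the optimal joint value.

The agent announces pure policies, and the partner replies with an approximate best response from every state. The agent needs no action values. It sees only a pair $(u,g)$ such that, for all $s$ and $b\in B(s)$,
$$Q_u(s,\pi(s),b)-\epsilon/8\ \le\ u(s)+g\ \le\ Q_u(s,\pi(s),\phi(s))+\epsilon/8. \tag{4}$$
For $\alpha<1$, an exact best response and its discounted value vector satisfy (4) with $g=0$.

**Algorithm 5.1** Follow Algorithm 3.1 with a different rule inside each run. A run at $s$ begins with the first action of $A$ and moves to the next action whenever $s$ is blamed. It fails after $m$ blames.

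The methods of [Pivazyan & Shoham 2002] and [Brafman & Tennenholtz 2003] prescribe a learning algorithm to both players and explore joint actions. Here the partner only has to best respond, and the agent never sees its actions.

**Theorem 5.1 (Main)** *Under (3) and (4), Algorithm 5.1 plays a pair with $V^{\pi,\phi}\ge V^*-\epsilon$ in every state within $1+130\,n^2mL^2\Lambda$ rounds.*

**Proof:** Suppose that no round so far has produced such a pair. By (4) and Lemma 2.1, $\hat V\le V^{\pi,\phi}+\epsilon/8$, so each round meets the first assumption of Lemma 3.1. The proof of that lemma did not use (1), so it applies here.

Suppose that a failed run at $s$ deletes a cell meeting $\Gamma$. As before, the cell met $\Gamma$ throughout the run. In one of the run's blamed rounds, the agent played $a^*_s$. Lemma 3.1 and (3) give $Q_u(s,a^*_s,b^*_s)>u(s)+g+3\epsilon/8$ in that round, which contradicts (4). Hence $\Gamma\subseteq C$, and Lemma 3.5 applies with $k=m$. ■

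## 6 Summary

Given an evaluation of each pair of policies and a bound on the span, an agent can be exploited only $\tilde O(n^2m)$ times in a row, however many actions its opponent hides. For $\alpha\ge1/2$ and inverse-polynomially small $\epsilon$, this is optimal up to logarithmic factors. One argument covers discounted and undiscounted games, and it carries over to common-payoff games with a best-responding partner.

Two questions remain open. Our algorithms compute volumes of nonconvex sets in high dimension, and we do not know how to achieve their bounds in polynomial time. Our lower bound also lets the opponent choose which exploit to show, so an opponent that must always best respond might be easier to learn from.
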